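# Near Misses: The Limits of Reducing the Structural Bias with Link Insertions

Claude

*Autonomous unpublished manuscript*

*A miss is as good as a mile* — English proverb

## Abstract

In a hyperlink graph whose pages hold one of two opinions, the bubble radius of a page is the expected time, capped at $t$, that a random walk from it takes to meet the other opinion. The structural bias adds up the radii that reach a threshold. Haddadan, Menghini, Riondato, and Upfal ask for the $k$ new links that decrease it the most. They state a constant approximation factor for a proxy objective when a return parameter $\gamma$ is bounded.

We study the decrease itself, on weighted directed graphs where a new link from a page of out-degree $d$ gets weight $1/(d+1)$. It is NP-hard to approximate within $n^{1-\varepsilon}$, even for $t=10$ and $\gamma=1$, while $O(n)$ is achievable. If the threshold is uniform in $[0.4t,0.6t]$, the best factor for the expected decrease lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$, unless NP has randomized $n^{O(\log\log n)}$-time algorithms. If $\gamma=1$ and every counted radius exceeds the threshold by a factor $1+\eta$, the best factor is $(1.2707\ldots+o(1))/\eta$ as $\eta\to0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

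## 1 Introduction

The links of a website can keep a reader among pages that all take the same side. Haddadan et al. [13] measure this effect with random walks of at most $t$ steps. They call a page *parochial* if its bubble radius is at least $t/2$, and define the *structural bias* as the total radius of the parochial pages. An editor who can add $k$ links would like to decrease this total as much as possible.

Their algorithm, RePBubLik, is presented as a constant-factor approximation for this task. The stated factor is $(4\gamma+1)(1+1/e)$, where $\gamma\ge1$ bounds the expected number of visits of a walk to its starting page. The theorem, however, concerns the *gain*, i.e., the drop in the radii of the pages that were parochial at the start. The two objectives differ. A page pushed just below the threshold adds little to the gain, yet its entire radius leaves the structural bias.

We show that no algorithm can carry a constant factor over to the structural bias. We then ask how much is recovered by two natural remedies: choosing the threshold at random, and assuming that no parochial page is close to it.

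**Contributions.** All results are for weighted directed graphs, with the weights for new links used in the experiments of [13].

- With threshold $t/2$, the decrease is NP-hard to approximate within $n^{1-\varepsilon}$. This holds for $t=10$ and for $\gamma=1$, the most favorable value of $\gamma$. A factor $O(n)$ is achievable (Thm. 4.1).
- With a threshold uniform in $[0.4t,0.6t]$, a factor $O(\log n)$ is achievable for the expected decrease. No constant is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under a slightly stronger assumption, the logarithm is optimal up to a factor $O(\log\log n)$ (Thm. 5.1).
- With a small relative margin $\eta$ above the threshold, the best factor is of order $1/\eta$. We find the leading constant exactly for $\gamma=1$ and in the limit $\gamma\to\infty$, and bound it on both sides in between (Thm. 6.1). The lower bound uses the cap $t$ to give a memoryless walk the effect of a memory.

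As a by-product, on graphs with $\gamma=1$ the factor $6.84$ stated in [13] for the gain can be brought arbitrarily close to $1.2707\ldots$, and any smaller constant is NP-hard (Corol. 6.5). The lemmas are proved in App. A.

## 2 Related work

Haddadan et al. [13] reduce set cover to the problem of removing *all* the structural bias with the fewest links. That result does not limit how much of the best decrease can be obtained with $k$ links. Their journal version [14] also considers swapping edge weights. The gain is monotone and submodular, so the greedy algorithm [18] approximates it within $e/(e-1)$, as noted by Adriaens et al. [1]. We know of no published approximation bound for the decrease itself.

Other works change the objective. Adriaens et al. [1] minimize uncapped hitting times in undirected graphs. Gionis et al. [12] prove the average version NP-hard and propose a tractable one-step objective. Fabbri et al. [10] and Coupette et al. [6] rewire edges. The inapproximability result of [10] concerns the drop in the largest hitting time.

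Several ingredients of our proofs are known. Kempe et al. [15] obtain an $n^{1-\varepsilon}$ gap for influence maximization with fixed thresholds by replicating vertices that react only to a perfect solution, and Sect. 4 follows this plan. Liu and Tao [17] use vertex cover to prove APX-hardness for the linear threshold model on acyclic graphs, and Lemma 4.4 is similar in spirit.

The constant $p/(1-e^{-p})$ of Sect. 6 is the known threshold for coverage problems in which each chosen set covers each of its elements with probability $p$ [3, 7]. Those results allow arbitrary set systems. Our task is to realize a hard system by a Markov chain, which on entering a set forgets the element it came from. We start from Feige's theorem [11] and remove short cycles as Erdős and Hajnal [9] do (see Kun [16] for deterministic reductions of this kind). The matching algorithm uses the Poisson relaxation of Dughmi et al. [8] and pipage rounding [2]. The random threshold is a form of smoothed analysis [19].

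## 3 Preliminaries

Let $G$ be a directed graph with $n$ vertices, each red or blue, whose edge weights are rational transition probabilities. A *red walk* $w=(v_0,\dots,v_\ell)$ visits only red vertices. Its weight $P(w)$ is the product of its edge weights. The *bubble radius* of a red vertex $v$ with horizon $h$ is the expectation of the smaller of $h$ and the time to reach blue. Equivalently,

$$\mathsf B^h_G(v)=\sum_{w\text{ red, from }v,\ \ell<h}P(w).$$

The cap $t\ge10$ is given in unary, and $\mathsf B(v)=\mathsf B^t_G(v)$. The parameter $\gamma(G)$ is the maximum, over all $v$, of the total weight of the monochromatic closed walks at $v$ of length less than $t$, including the empty one. It equals $1$ if there are no monochromatic cycles.

**Insertions.** As in [13, Prob. 2], the new edges go from arbitrary vertices of one color, say red, to the other color. A new edge from a vertex of current out-degree $d\ge1$ gets weight $1/(d+1)$, and the other weights there are scaled by $d/(d+1)$. We assume that every red vertex has at least $k\ge1$ blue non-neighbors. A *solution* $\Sigma$ is then a multiset of at most $k$ red sources. Let $g_v(\Sigma)=\mathsf B^t_G(v)-\mathsf B^t_{G+\Sigma}(v)$.

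**Objectives.** Fix a threshold $r$, equal to $t/2$ unless stated otherwise. A red vertex is *parochial* if $\mathsf B(v)\ge r$. It is *healed* if, in addition, $\mathsf B(v)-g_v(\Sigma)<r$. Let $H_r(\Sigma)$ be the number of healed vertices. The *gain* and the *decrease* of the structural bias are

$$\Delta_r(\Sigma)=\sum_{v\text{ parochial}}g_v(\Sigma),\qquad D_r(\Sigma)=\sum_{v\text{ healed}}\mathsf B(v)+\sum_{v\text{ parochial, not healed}}g_v(\Sigma).$$

Their maxima are $\Delta_r^*$ and $\mathrm{OPT}_r$. An algorithm has *factor* $c$ if it attains $1/c$ times the maximum. The graph has *margin* $\eta$ if every parochial vertex has $\mathsf B(v)\ge(1+\eta)r$.

View the $j$-th insertion at $u$ as an *item* $i=(u,j)$ of weight $m_i=1/(d(u)+j)\le1/2$, where $j\le k$. Let $N_i(w)$ be the number of steps of $w$ that leave $u$, and let $z_i(w)=1-(1-m_i)^{N_i(w)}$. Then

$$g_v(\Sigma)=\sum_{w\text{ red, from }v,\ \ell<t}P(w)\Big(1-\prod_{i\in\Sigma}(1-z_i(w))\Big).\tag{1}$$

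This formula defines a monotone submodular function on all sets of items. Replacing the items chosen at $u$ by the first ones at $u$ gives a solution and decreases no $g_v$. Hence the greedy algorithm attains at least half of the maximum of any sum of terms $g_v$ or $\min\{g_v,\delta\}$ [18].

**Lemma 3.1.** *(i) One insertion at $v$ gives $g_v\ge(\mathsf B(v)-1)/n$. (ii) $\max\{\Delta_r,rH_r\}\le D_r\le\Delta_r+rH_r$. (iii) With margin $\eta$, $D_r\le(1+1/\eta)\Delta_r$.*

We use three known results.

- **Independent set** [5]. For some $\xi>0$, given a cubic graph and $k$, it is NP-hard to distinguish independence number at least $k$ from at most $(1-\xi)k$.
- **Coverage** [11, proof of Thm. 5.3]. For every $\varepsilon>0$ it is NP-hard to distinguish set systems covered by $k$ sets from those where no $k$ sets cover more than a fraction $1-1/e+\varepsilon$ of the elements. The set sizes, and the number of sets containing an element, are bounded by a constant depending on $\varepsilon$ (see also [4, Thm. 6.15]).
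- **Pipage rounding** [2]. Consider an explicit nonnegative combination of functions $1-\prod_i(1-x_iz_i)$ with $z_i\in[0,1]$. Any $x\in[0,1]^m$ with $\sum_i x_i\le k$ can be rounded in polynomial time to a 0/1 vector with at most $k$ ones and no smaller value.

Our lower bounds are gap reductions. Those stated for $\mathrm P\ne\mathrm{NP}$ therefore also hold for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 4 Reducing the bias with a fixed threshold

**Theorem 4.1.** *For every $\varepsilon>0$, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has factor $n^{1-\varepsilon}$ for the decrease, even when $t=10$ and $\gamma(G)=1$. A factor $O(n)$ is achievable in polynomial time on all instances.*

All our hard instances have two parts. One encodes a hard problem. The other consists of many vertices that are healed only by a good solution to it.

**Definition 4.2.** A *core* is a set of red vertices whose edges stay in the set or go to blue. A *list of entries* consists of triples $(u_a,h_a,\omega_a)$, where $u_a$ is in the core, $h_a\ge2$ is a horizon, and the weights $\omega_a\ge0$ sum to $1$. Its *score* is

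$$\Phi(\Sigma)=\sum_a\omega_a\big(\mathsf B_G^{h_a}(u_a)-\mathsf B_{G+\Sigma}^{h_a}(u_a)\big).$$

Each construction has $k+1$ blue vertices, and all existing edges "to blue" end at the first. Every blue vertex points only to one extra red vertex, which points only to blue. These vertices have radius $1$ and play no further role.

The next lemma turns the score into the gain of a vertex of any prescribed radius.

**Lemma 4.3.** *Let $t$ be even, and take a list of entries with all $h_a\le t-2$. Let $b\in[t/4,3t/4]$, $0<\lambda\le1/(100t)$, and $N\ge1$. One can add an acyclic* unit *of $N$ red* probes *and $t-1$ red* chain vertices*, entered by no outside edge, with the following properties for every $\Sigma$ with no source in the unit.*

1. *Every probe has radius $b$ in $G$ and gain $\lambda\Phi(\Sigma)$.*
2. *Every chain vertex has gain at most $6\lambda t$. Its radii in $G$ and $G+\Sigma$ are within $6\lambda t$ of the same number in $\{1,\frac32,\frac52,\frac72,\dots\}$.*

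For our first core, take an independent set instance $(F,k)$ with $\nu$ vertices. Cubic graphs have independent sets of size at least $\nu/4$, so we may assume $\nu/4\le k\le\nu$. Orient the edges of $F$ acyclically. Add three red vertices that point only to blue, and add edges to them until every vertex of $F$ has three outgoing edges, each of weight $1/3$. Let $\Phi_u(\Sigma)=\mathsf B^3_G(u)-\mathsf B^3_{G+\Sigma}(u)$. The entries are $(u,3,1/\nu)$ for $u\in F$, so $\Phi$ is the average of the $\Phi_u$.

**Lemma 4.4.** *Let $\varphi=k/(2\nu)$. There is an absolute rational constant $\zeta\in(0,1/32)$ such that some solution has $\Phi=\varphi$ in the yes case, and every solution has $\Phi\le\varphi-4\zeta$ in the no case. Moreover $0\le\Phi_u\le2$, and $j$ insertions make at most $4j$ of the $\Phi_u$ nonzero.*

*Proof of Thm. 4.1.* Let $t=10$ and $W=\nu^{\lceil2/\varepsilon\rceil}$, with $\nu$ large. Attach $W$ units to the core, each with $N=1$, $\lambda=1/W$, and $b=5+\lambda(\varphi-2\zeta)$. Then $n=\Theta(W)$ and $\gamma(G)=1$.

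In the yes case all probes can be healed, so $\mathrm{OPT}_5\ge5W$. In the no case, fix any solution. The core and the at most $k$ units that contain a source contribute $O(\nu)$ to the decrease. In the other units no vertex is healed, and the gains sum to at most $10W\cdot60\lambda=600$. The gap is $\Omega(W/\nu)$, which exceeds $n^{1-\varepsilon}$ for large $\nu$.

For the upper bound, suppose first that a single insertion heals a vertex. It decreases the bias by at least $t/2$, while $\mathrm{OPT}_r\le nt$. Otherwise, by Lemma 3.1(i), every parochial vertex has $\mathsf B(v)\ge r+(r-1)/n$, so the graph has margin $1/(2n)$. By Lemma 3.1(ii) and (iii), the greedy solution for the gain then has factor $2(2n+1)$. ∎

## 5 Reducing the bias with a random threshold

The instance above is tuned to one threshold. We now draw $r$ uniformly from $[0.4t,0.6t]$ after the graph is fixed, and reveal it to the algorithm. An algorithm has *average factor* $c$ if its expected decrease is at least $\mathbb E_r[\mathrm{OPT}_r]/c$.

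**Theorem 5.1.** *Average factor $O(\log n)$ is achievable in polynomial time. Even for $t=10$ and $\gamma(G)=1$, no polynomial-time algorithm has constant average factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. None has average factor $o(\log n/\log\log n)$ unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$.*

A fixed solution heals $v$ for an interval of thresholds of length $g_v$. Averaging over $r$ thus turns healing into a submodular quantity, and Alg. 1 exploits this at one distance scale at a time.

> **Algorithm 1**
> 1. Let $\sigma=\min\{0.6t,\max_{v\text{ red}}\mathsf B(v)\}-0.4t$. If $\sigma\le0$, return $\emptyset$.
> 2. For each $\delta=\sigma/2^j$ with $1\le j\le\lceil2\log_2n\rceil$, split $(0.4t,\,0.4t+\sigma]$ into *cells* of the form $(x,x+\delta]$.
> 3. For each cell $J$, of length $\delta$, let $\Sigma_J$ be the greedy solution for $f_J=\sum_{v:\,\mathsf B(v)\in J}\min\{g_v,\delta\}$.
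> 4. Among all the $\Sigma_J$ and the greedy solution for $\Delta_r$, return one with the largest $D_r$.

**Lemma 5.2.** *Alg. 1 runs in polynomial time and has average factor $O(\log n)$.*

For the lower bound, we arrange that an optimal solution heals probes at $L$ scales at once, while an approximate one succeeds at about one scale. Let $t=10$, take $\varphi$ and $\zeta$ from Lemma 4.4, and set

$$s=1+\lceil8\zeta^{-2}\ln(2L)\rceil,\qquad Z=\nu^s,\qquad\lambda_i=\frac{\zeta^i}{1000kL}.$$

For each multiple $x$ of $\lambda_{L+1}$ in $[4,\,6+\lambda_{L+1}]$, create a copy $C_x$ of the core of Sect. 4. For each scale $i\in\{1,\dots,L\}$ and each of the $Z$ tuples $(u_1,\dots,u_s)$ of vertices of $F$, attach a unit to $C_x$. This unit has entries $(u_j,3,1/s)$ and parameters $N=1$, $\lambda=\lambda_i$, and $b=x+\lambda_i(\varphi-2\zeta)$. The budget remains $k$.

**Lemma 5.3.** *In the yes case, $\mathrm{OPT}_r\ge2LZ$ for every $r\in[4,6]$. In the no case, $\mathbb E_r[\mathrm{OPT}_r]=O(sZ)$, with an absolute implied constant.*

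*Proof of Thm. 5.1.* The upper bound is Lemma 5.2. The gap in Lemma 5.3 is $\Omega(L/\log L)$. Since $D_r\le nt$, polynomially many samples of $r$ estimate the expected decrease of any algorithm within an additive $1$, with high probability. An algorithm whose average factor is a small enough constant fraction of the gap therefore separates the two cases.

The graph has $\zeta^{-L}\nu^s\,\mathrm{poly}(\nu,L)$ vertices and no monochromatic cycles. For constant $L$ the size is polynomial, which gives the first lower bound. For $L=\lceil\ln\nu\,\ln\ln\nu\rceil$ we have $\ln n=\Theta(L)$, so $n=\nu^{O(\log\log\nu)}$ and the gap is $\Omega(\log n/\log\log n)$. ∎

## 6 Reducing the bias with a margin

We return to $r=t/2$. For $\gamma\ge1$, let $p=\gamma/(\gamma+1)$ and let $Y$ be a Poisson variable of mean $1$. Define

$$\kappa(\gamma)=\frac{p}{1-e^{-p}},\qquad\kappa^+(\gamma)=\frac{p}{1-\mathbb E\big[(1+\gamma(2^Y-1))^{-1}\big]}.$$

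**Theorem 6.1.** *Fix a rational $\gamma\ge1$ and $\varepsilon>0$. Consider the decrease on graphs with $\gamma(G)\le\gamma$ and margin $\eta$.*

1. *For every $\eta>0$, a randomized polynomial-time algorithm has factor $(\kappa^+(\gamma)+\varepsilon)(1+1/\eta)$ with high probability.*
2. *There are constants $t$ and $\eta_0>0$, depending on $\gamma$ and $\varepsilon$, such that for every rational $\eta\in(0,\eta_0]$ no polynomial-time algorithm has factor $(\kappa(\gamma)-\varepsilon)(1+1/\eta)$, unless $\mathrm P=\mathrm{NP}$.*

Since $\mathbb E[2^{-Y}]=e^{-1/2}$, the two constants are equal at $\gamma=1$. Both tend to $e/(e-1)$ as $\gamma\to\infty$.

| $\gamma$ | 1 | 2 | 5 | $\to\infty$ |
|---|---|---|---|---|
| Lower bound $\kappa$ | 1.271 | 1.370 | 1.474 | 1.582 |
| Upper bound $\kappa^+$ | 1.271 | 1.393 | 1.495 | 1.582 |
| Factor stated in [13] for the gain | 6.84 | 12.31 | 28.73 | $\infty$ |

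*Table 1: The constants of Thm. 6.1, rounded.*

For the lower bound, we want the walk of an element to pass through exactly the sets that contain it. We first make this path unique.

A set system is *$(L,Q)$-routed* if it satisfies the following conditions. Every set has between $1$ and $Q$ elements and a *level* in $\{1,\dots,L\}$. Every element lies in at least one set, and its sets have distinct levels. In increasing order of level, they form the *route* of the element. Finally, in the multigraph with one arc for each consecutive pair on each route, there is at most one directed path between any two sets.

**Lemma 6.2.** *For every $\varepsilon>0$ there are $L$ and $Q$ such that, unless $\mathrm P=\mathrm{NP}$, the following cannot be distinguished in polynomial time for $(L,Q)$-routed systems. Yes: $k$ sets cover all the elements. No: for every $j\le k$, any $j$ sets cover at most a fraction $1-e^{-j/k}+\varepsilon$.*

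A walk still cannot choose to follow its route. Instead, we make leaving the route almost irrelevant to the score. Given a routed system, we build a core as follows.

- Each set has a *gadget* with two vertices, $S$ and $S'$. The only edge of $S$ goes to $S'$. If $\gamma>1$, then $S'$ returns to $S$ with weight $1-1/\gamma$.
- For each $a\in S$, the vertex $S'$ has an edge of weight $1/(\gamma|S|)$ to the next set on the route of $a$. If $S$ is last on the route, the edge goes to a *terminal* $\tau_a$.
- Let $u_a$ be the first set on the route of $a$. Distinct elements $a,a'$ *conflict* if $\tau_{a'}$ is reachable from $u_a$, or $\tau_a$ from $u_{a'}$. The number of conflicts of an element is bounded in terms of $L$ and $Q$. Greedily assign *classes* $c(a)\in\{1,\dots,c_{\max}\}$, with $c_{\max}$ constant, so that conflicting elements get different classes.
- With probability $K^{-c(a)}$, the terminal $\tau_a$ enters a private *tail*, a path of $K^{2c(a)}$ red vertices that ends in blue. Otherwise it goes to blue. Here $K=\lceil(2\gamma L+3)Q^L/\varepsilon\rceil$.

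The entry of $a$ is $u_a$, with horizon $h_a=2K^{2c(a)}$. Under this horizon, tails of lower classes are too short to matter. Tails of higher classes are entered too rarely, because the horizon cuts off their extra length. The remaining time thus records which element the walk came from.

Let $\mu_a=K^{c(a)}\prod_{S\ni a}|S|^{-1}\ge1$. We take $\omega_a$ proportional to $1/\mu_a$, and now let $\varphi$ be the harmonic mean of the $\mu_a$.

**Lemma 6.3.** *In the yes case some solution has $\Phi\ge(p-\varepsilon)\varphi$. In the no case every solution has $\Phi\le(1-e^{-p}+2\varepsilon)\varphi$.*

The upper bound comes from an algorithm for the gain.

**Lemma 6.4.** *On graphs with $\gamma(G)\le\gamma$, for every $\varepsilon>0$, a randomized polynomial-time algorithm has factor $\kappa^+(\gamma)+\varepsilon$ for the gain, with high probability.*

*Proof of Thm. 6.1.* Part 1 follows from Lemmas 6.4 and 3.1.

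For part 2, build the core with a rational $\varepsilon<1/40$, so that $1-e^{-p}+2\varepsilon<p-2\varepsilon$. The horizons, and the radii of the core vertices under any cap, are at most the constant $T=\lceil2\gamma L\rceil+1+2K^{2c_{\max}}$. Let $t=2T+10$, so that no core vertex is parochial. Attach $W$ units with

$$b=(1+\eta)r,\qquad\lambda=\frac{\eta r}{(p-2\varepsilon)\varphi},\qquad N=\Big\lceil\frac{6t^2}{\varepsilon}\Big\rceil,\qquad W=\Big\lceil\frac{k(N+t)t}{\varepsilon N\lambda}\Big\rceil.$$

Since $1\le\varphi\le T$, the graph has polynomial size, and Lemma 4.3 applies for $\eta\le\eta_0=1/(200t^2)$. Parochial chain vertices have radius at least $r+0.44\ge(1+\eta)r$, so the graph has margin $\eta$. The only red cycles are in the gadgets, so $\gamma(G)\le\gamma$.

In the yes case every probe gains more than $\eta r$ and is healed. Hence

$$\Delta_r^*\ge WN\eta r,\qquad\mathrm{OPT}_r\ge WN(1+\eta)r.\tag{2}$$

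In the no case, no vertex is healed outside the at most $k$ units that contain a source. Hence

$$\Delta_r^*\le\mathrm{OPT}_r\le k(N+t)t+6W\lambda t^2+WN\lambda\varphi(1-e^{-p}+2\varepsilon)\le WN\eta r\,\frac{1-e^{-p}+4\varepsilon}{p-2\varepsilon}.\tag{3}$$

The gap is at least $(1+1/\eta)(p-2\varepsilon)/(1-e^{-p}+4\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

Lemma 6.4 and the bounds on $\Delta_r^*$ in (2) and (3) also apply to the objective analyzed in [13].

**Corollary 6.5.** *Fix a rational $\gamma\ge1$ and $\varepsilon>0$. On graphs with $\gamma(G)\le\gamma$, the gain can be approximated within $\kappa^+(\gamma)+\varepsilon$ in randomized polynomial time. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has factor $\kappa(\gamma)-\varepsilon$, even for a constant $t$ depending on $\gamma$ and $\varepsilon$.*

## 7 Conclusion

How well the decrease of the structural bias can be approximated depends mainly on how the radii are placed around the threshold. Under the stated complexity assumptions, the best factor is nearly linear in the worst case, nearly logarithmic for a random threshold, and of order $1/\eta$ with a small margin $\eta$. In the last case $\gamma$ moves the leading constant only between $1.27$ and $1.59$.

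Two gaps remain: the factor $\log\log n$ in Thm. 5.1, and the difference between $\kappa$ and $\kappa^+$ for $1<\gamma<\infty$. Our hard instances are directed and weighted, and Thm. 6.1 needs a large constant $t$. Undirected graphs, and the exact constant for small $t$, are left open.

## A Missing proofs

### Proof of Lemma 3.1

(i) The new edge has weight at least $1/n$. Every nonempty red walk from $v$ leaves $v$, and in (1) these walks have total weight $\mathsf B(v)-1$.

(ii) A healed vertex has $\max\{g_v,r\}\le\mathsf B(v)<g_v+r$.

(iii) A healed vertex has $g_v>\mathsf B(v)-r\ge\mathsf B(v)\,\eta/(1+\eta)$. ∎

### Proof of Lemma 4.3

Call the chain vertices $y_1,\dots,y_{t-1}$. Each probe goes to $y_1$ with probability $\theta$, and otherwise to blue. For each entry, add an edge from $y_{t-h_a-1}$ to $u_a$, merging parallel edges. Choose its weight so that a walk from $y_1$ uses it with probability $\delta\omega_a$. For $i\le t-3$, the remaining weight at $y_i$ goes to $y_{i+1}$. The vertex $y_{t-2}$ goes to $y_{t-1}$ or to blue with probability $1/2$ each, and $y_{t-1}$ goes to blue.

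A walk from a probe that uses entry $a$ reaches $u_a$ at time $t-h_a$. So the gain of a probe is $\theta\delta\,\Phi(\Sigma)$, and its radius is

$$1+\theta(1-\delta)(t-\tfrac32)+\theta\delta b',\qquad b'=\sum_a\omega_a\big(t-h_a-1+\mathsf B_G^{h_a}(u_a)\big)\in[0,t].$$

Set $\theta=\big(b-1-\lambda(b'-t+\frac32)\big)/(t-\frac32)$ and $\delta=\lambda/\theta$. The assumptions give $1/6\le\theta<1$, so $\delta\le6\lambda$. This proves property 1.

A walk from $y_i$ enters the core with probability at most $\delta$. Conditioned on not entering, it visits $t-i-\frac12$ red vertices in expectation if $i\le t-2$, and one if $i=t-1$. Both facts hold in $G$ and in $G+\Sigma$, which proves property 2. ∎

### Proof of Lemma 4.4

Insertions at the three added vertices change nothing. Suppose $j_u$ edges are inserted at $u\in F$. Their total weight is $x_u=j_u/(3+j_u)$, and

$$\Phi_u=x_u+\frac13\sum_{v\in F:\,u\to v}(x_u+x_v-x_ux_v).$$

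The last two claims follow. Since $F$ is cubic,

$$\nu\Phi=2\sum_ux_u-\frac13\sum_{uv\in E(F)}x_ux_v.$$

One insertion at each vertex of an independent set of size $k$ gives $\nu\Phi=k/2$.

In general, let $X=\{u:j_u\ge1\}$ and let $\alpha$ be the independence number. For $u\in X$ we have $\frac12\le2x_u\le\frac12+\frac3{10}(j_u-1)$. The set $X$ spans at least $|X|-\alpha$ edges. Therefore

$$\nu\Phi\le\frac k2-\frac{k-|X|}5-\frac{|X|-\alpha}{48}\le\frac k2-\frac{k-\alpha}{48}.$$

In the no case $k-\alpha\ge\xi\nu/4$, so any positive rational $\zeta\le\xi/768$ works. ∎

### Proof of Lemma 5.2

There are $O(n^2)$ cells, and radii are computed exactly by $t$ matrix-vector products, so the running time is polynomial.

Assume $\sigma>0$, since otherwise $\mathbb E_r[\mathrm{OPT}_r]=0$. Let $r_1=0.4t+\sigma$. Thresholds in $(r_1,0.6t]$ leave no parochial vertex, so all integrals below are over $(0.4t,r_1]$. Let $A(r)$ be the decrease obtained by the algorithm and $I=\int A(r)\,dr$. By Lemma 3.1,

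$$A(r)\ge\Delta_r^*/2\ge0.15\,t/n,\qquad A(r)\ge0.4t\,H_r(\Sigma_J)\quad\text{for every }J.$$

Fix an optimal solution $\Sigma_r$ for each $r$. Then $\mathrm{OPT}_r\le2A(r)+tH_r(\Sigma_r)$. We split the vertices healed by $\Sigma_r$ by their *distance* $\mathsf B(v)-r$, which is less than $g_v(\Sigma_r)$, and bound the contribution of each part to $\int tH_r(\Sigma_r)\,dr$. Call $v$ *high* if $\mathsf B(v)>r_1$. High vertices exist only if $\sigma=t/5$.

*Distance below $\sigma/n^2$.* Each vertex qualifies for a set of thresholds of measure at most $\sigma/n^2$. The contribution is at most $t\sigma/n\le7I$.

*Distance at least $\sigma$.* These vertices are high, and there are at most $\Delta_r^*/\sigma$ of them. The contribution is at most $10I$.

*High vertices at distance in $[\delta,2\delta)$.* There are at most $\Delta_{r_1}^*/\delta$ of them, and none unless $r>r_1-2\delta$. The contribution is at most $2t\Delta_{r_1}^*=10\sigma\Delta_{r_1}^*\le20I$, since $\Delta_r^*$ is nonincreasing in $r$.

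*Other vertices at distance in $[\delta,2\delta)$.* Their radii lie in cells $J$ of length $\delta$ other than the lowest one. Let $f_J^*$ be the maximum of $f_J$. Cell $J$ holds at most $f_J^*/\delta$ such vertices, and only for a set of thresholds of measure at most $2\delta$. So the contribution is at most $2t\sum_Jf_J^*$, summed over these cells.

On the other hand, $\Sigma_J$ heals $v$ for every $r\in(\mathsf B(v)-g_v(\Sigma_J),\mathsf B(v)]$. Thus

$$\int_{J\cup(J-\delta)}H_r(\Sigma_J)\,dr\ge f_J(\Sigma_J)\ge f_J^*/2.$$

The sets $J\cup(J-\delta)$ lie in $(0.4t,r_1]$ and cover each point at most twice. Hence $\sum_Jf_J^*\le10I/t$, and the contribution is at most $20I$.

The $O(\log n)$ values of $\delta$ cover all distances in $[\sigma/n^2,\sigma)$. So $\int\mathrm{OPT}_r\,dr=O(I\log n)$. ∎

### Proof of Lemma 5.3

Fix a core $C_x$, a scale $i$, and a solution. For a uniformly random tuple, the score $\bar\Phi$ of its unit is the average of $s$ independent variables $\Phi_{u_j}\in[0,2]$. Their mean is the score $\Phi$ of $C_x$. If the unit contains no source, its probe is healed exactly when

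$$0\le x-r+\lambda_i(\varphi-2\zeta)<\lambda_i\bar\Phi.\tag{4}$$

*Yes case.* Choose $x\in[r,r+\lambda_{L+1}]$ and use the solution of Lemma 4.4 in $C_x$. At every scale, (4) holds whenever $\bar\Phi>\varphi-\zeta$. By Hoeffding's inequality, this fails with probability at most $e^{-s\zeta^2/2}\le1/2$. So at least $LZ/2$ probes are healed, each of radius at least $4$.

*No case.* Fix $r$ and a solution with $k_x$ sources in $C_x$. We first count the healed probes in units without a source. Condition (4) needs some $\Phi_{u_j}>0$, and for each $j$ this has probability at most $4k_x/\nu$.

If $r-x>\zeta\lambda_i$, then (4) forces $r-x\in(\lambda_{i+1},\lambda_i]$. For a given $x$ this happens at no more than one scale, where at most $4sZk_x/\nu$ probes are healed.

If $r-x\le\zeta\lambda_i$, then (4) forces $\bar\Phi>\varphi-3\zeta\ge\Phi+\zeta$. So for some $j$ we have $\Phi_{u_j}>0$, while the other $s-1$ variables sum to more than $s(\Phi+\zeta)-2\ge(s-1)(\Phi+\zeta/2)$. By independence and Hoeffding's inequality, the probability is at most

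$$\frac{4sk_x}{\nu}\,e^{-(s-1)\zeta^2/8}\le\frac{2sk_x}{\nu L}.$$

Summing over scales and cores, and using $\sum_xk_x\le\nu$, at most $6sZ$ of these probes are healed. They contribute at most $60sZ$.

The cores and units that contain a source contribute $O(\nu^2)=O(Z)$. At most $kLZ$ other units are affected, and their gains total at most $kLZ\cdot600\lambda_0\le Z$. A chain vertex in one of them can be healed only if $r$ is within $60\lambda_0$ of $4.5$ or $5.5$. This event has probability at most $120\lambda_0$ and adds at most $100kLZ$ to the decrease, hence $O(Z)$ in expectation. ∎

### Proof of Lemma 6.2

Let $\varepsilon'=\varepsilon/9$. Take a coverage instance from Sect. 3 with parameter $\varepsilon'$ and degree bound $f$. We may assume that it has a fractional cover of weight at most $k$, since otherwise linear programming shows that it is a no instance.

Greedily assign $L=f^2$ levels so that intersecting sets get different levels. Also assign constantly many *types* to the elements, so that distinct elements within distance $4L$ in the incidence graph get different types.

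*A constant-size template.* We need a constant $M$ and, for each type, a list of tuples in $[M]^f$. The lists must have equal length and two further properties.

- (a) For each list and all $X_1,\dots,X_f\subseteq[M]$, the fraction of its tuples in $X_1\times\dots\times X_f$ is within $2\varepsilon'$ of $\prod_j(|X_j|/M)$.
- (b) There is no *short cycle*. This is a cyclic sequence of $2\le\ell\le2L$ distinct list entries $e^1,\dots,e^\ell$, from any of the lists, with coordinates $i_h\ne j_h$ such that $e^h_{j_h}=e^{h+1}_{i_{h+1}}$ for all $h$.

Draw $\lceil f/\varepsilon'^2\rceil M$ independent uniform tuples for each list. By Hoeffding's inequality and a union bound over the $2^{fM}$ choices of the $X_j$, (a) holds with error $\varepsilon'$ with probability $1-o(1)$ as $M\to\infty$. There are $O(M^\ell)$ candidate cycles of length $\ell$, and each occurs with probability $M^{-\ell}$. So with probability at least $1/2$ there are $O(1)$ short cycles. Deleting the same bounded number of entries from each list destroys them and, for large $M$, preserves (a). The template depends only on $\varepsilon$.

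*The new system.* Its sets are the pairs $(S,i)$ with $i\in[M]$, at the level of $S$. Its elements are the pairs $(a,e)$, where $e$ is an entry of the list for the type of $a$. If $S_1,S_2,\dots$ are the sets containing $a$, then $(a,e)$ lies in $(S_1,e_1),(S_2,e_2),\dots$. Discard empty sets, and let the budget be $k'=kM$. The set sizes are bounded by a constant $Q$.

Suppose two directed paths have the same endpoints. They yield an undirected cycle of fewer than $2L$ arcs. Routes are paths, so this cycle splits into at least two maximal runs, each within one route. The runs give a closed non-backtracking walk in the new incidence graph, and hence a cycle there through at most $2L$ distinct elements $(a_h,e^h)$. The $a_h$ are pairwise within distance $4L$, so those of equal type coincide. The entries $e^h$ are therefore distinct and form a short cycle, contradicting (b). The system is thus routed.

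*The gap.* Covers and fractional covers of weight $k$ lift to ones of weight $k'$. In the no case, take $k'$ new sets and let $x_S$ be the fraction of the copies of $S$ taken, so that $\sum_Sx_S\le k$. By (a), the covered fraction is at most $2\varepsilon'$ plus the average over $a$ of $1-\prod_{S\ni a}(1-x_S)$. By pipage rounding, this is at most $1-1/e+3\varepsilon'$.

Now let $j\le k'$ sets leave a fraction $q$ uncovered. Because of the fractional cover, some set always covers a $1/k'$ share of the uncovered elements. Adding $k'-j$ sets greedily thus leaves at most $q\,e^{-1+j/k'}$ uncovered. This must be at least $1/e-3\varepsilon'$, so $q\ge e^{-j/k'}-\varepsilon$. ∎

### Proof of Lemma 6.3

Fix $a$, and let $c=c(a)$ and $\Gamma_a=\mathsf B_G^{h_a}(u_a)-\mathsf B_{G+\Sigma}^{h_a}(u_a)$. Then $\Phi/\varphi$ is the average of $\Gamma_a/\mu_a$ over the elements. Expand $\Gamma_a$ as in (1), and split the walks by their last vertex.

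*Walks that end outside the tail of $a$.* Their total weight is the expected number of red vertices visited outside that tail within the horizon. A walk meets at most $L$ gadgets, spends $2\gamma$ steps in each in expectation, and meets at most one terminal. If the terminal is $\tau_{a'}$ with $a'\ne a$, then $c'=c(a')$ differs from $c$. The expected time in its tail is then at most

$$K^{-c'}\min\{K^{2c'},2K^{2c}\}\le2K^{c-1}.$$

So these walks contribute between $0$ and $2\gamma L+1+2K^{c-1}\le\varepsilon\mu_a$ to $\Gamma_a$.

*Walks that end in the tail of $a$.* Paths are unique, so these walks follow the route of $a$. Without the horizon, their total weight is $\mu_a$. Conditioned on the route, the numbers of rounds in the gadgets are independent copies of a geometric variable $R\ge1$ of mean $\gamma$, and $\mathbb E[2^{-R}]=1-p$. The horizon cuts into the tail only if the gadgets take at least $K^{2c}$ steps. By Markov's inequality, this has probability at most $2\gamma L/K^2\le\varepsilon$.

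In the yes case, insert one edge at the vertex $S$ of each set in the cover. It has weight $1/2$. Every route meets such a gadget, so $\Gamma_a\ge(p-\varepsilon)\mu_a$ for all $a$.

In the no case, fix any solution. Each new edge has weight at most $1/2$. By Jensen's inequality, a walk survives a gadget containing $j$ sources with probability at least $\mathbb E[2^{-jR}]\ge(1-p)^j$. Each source at $\tau_a$ or in its tail multiplies the survival probability by at least $1/2\ge1-p$.

Charge a source in a gadget to the set of that gadget. Charge a source at $\tau_a$ or in its tail to any set containing $a$. We obtain a multiset of at most $k$ sets. If $j_a$ of them contain $a$, then

$$\Gamma_a/\mu_a\le1-(1-p)^{j_a}+\varepsilon.$$

Keep each member of the multiset independently with probability $p$, and let $X\le k$ be the number kept. The average of $1-(1-p)^{j_a}$ is the expected fraction covered by the kept sets. By Lemma 6.2 and concavity, it is at most $\mathbb E[1-e^{-X/k}]+\varepsilon\le1-e^{-p}+\varepsilon$. ∎

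### Proof of Lemma 6.4

Let $\beta=1/\kappa^+(\gamma)$. Sums over $w$ range over the red walks of length less than $t$ from parochial vertices. Consider the concave function

$$\Psi(x)=\sum_wP(w)\Big(1-\exp\Big(-\sum_ix_iz_i(w)\Big)\Big).$$

The main step is to show that $\Psi(\mathbf 1_\Sigma)\ge\beta\Delta_r(\Sigma)$ for every solution $\Sigma$.

*One item and a geometric number of visits.* For $0<m\le1/2$, let $z(j)=1-(1-m)^j$ and $\psi(j)=1-e^{-z(j)}-\beta z(j)$. Let $R\ge1$ be geometric with mean $\gamma$. We claim that $\mathbb E[\psi(R)]\ge0$. Put

$$\chi(y)=1-\mathbb E[e^{-yR}]=\frac{\gamma(e^y-1)}{1+\gamma(e^y-1)}.$$

For $y=-\ln(1-m)\le\ln2$, we have $\mathbb E[z(R)]=\chi(y)$ and $\mathbb E[1-e^{-z(R)}]=\mathbb E[\chi(Yy)]$. At $y=\ln2$ the second divided by the first is $\beta$, so in particular $\beta\le1$. Moreover

$$\frac{y\chi'(y)}{\chi(y)}=\frac{y}{e^y-1}\cdot\frac{e^y}{1+\gamma(e^y-1)}$$

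is nonincreasing. Hence $\chi(jy)/\chi(y)$ is nonincreasing in $y$ for every integer $j\ge0$, and the claim follows.

*One item and the actual visits.* Let $P'$ be the walk weights obtained by lowering some of the edge weights. Fix an item $i$ at $u$ and take $m=m_i$. Let $A_j$ be the total $P'$-weight of the walks with $N_i(w)\ge j$.

Take a walk with $j'\ge j\ge1$ departures from $u$. Cut out the closed walk between its first and its $(j'-j+1)$-th departure. What remains has exactly $j$ departures and is no longer than the original. The two pieces determine the walk, and their weights multiply. The closed walks have total weight at most $\gamma$, so $A_j\le\gamma(A_j-A_{j+1})$. That is, $A_{j+1}\le qA_j$ with $q=1-1/\gamma$. We claim that

$$\sum_wP'(w)\,\psi(N_i(w))=\sum_{j\ge1}A_j\big(\psi(j)-\psi(j-1)\big)\ge0.\tag{5}$$

If $\gamma=1$, the sum is $A_1\psi(1)=A_1\mathbb E[\psi(R)]\ge0$. Let $\gamma>1$. Since $1-e^{-z}-\beta z$ is concave in $z$, the increments of $\psi$ change sign at most once, from positive to negative. If none is negative we are done. Otherwise let $j_0$ index the first negative one. As $A_j/q^{j-1}$ is nonincreasing and $\Pr[R\ge j]=q^{j-1}$, the sum is at least $(A_{j_0}/q^{j_0-1})\,\mathbb E[\psi(R)]\ge0$.

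*All items.* Both $e^{-z_i(w)}$ and $1-\beta z_i(w)$ have the form $\mathbb E[(1-m_i)^{Y_iN_i(w)}]$. In the first case $Y_i$ is Poisson with mean $1$, and in the second it is Bernoulli with mean $\beta$. In $\sum_wP(w)\prod_{i\in\Sigma}e^{-z_i(w)}$, replace the factors $e^{-z_i(w)}$ by $1-\beta z_i(w)$ one at a time. Conditioned on the independent variables $Y_{i'}$ of the other items, their factors only lower edge weights. By (5), no replacement decreases the sum. Therefore

$$\Psi(\mathbf 1_\Sigma)\ge\sum_wP(w)\Big(1-\prod_{i\in\Sigma}(1-\beta z_i(w))\Big)\ge\beta\Delta_r(\Sigma).$$

The last step holds because each term is concave in $\beta\in[0,1]$ and vanishes at $0$.

*The algorithm.* We may assume that a parochial vertex exists, so $\Delta_r^*\ge t/(4n)$. Sample walks with a uniform parochial start and a uniform length in $\{0,\dots,t-1\}$, counting walks that meet blue as zero. After scaling, each sample gives unbiased estimates of $\Delta_r$ and $\Psi$ with values in $[0,nt]$. Take $O(n^5k/\varepsilon^2)$ samples. By Hoeffding's inequality and a union bound, with high probability the averages $\hat\Delta$ and $\hat\Psi$ are within $\varepsilon\Delta_r^*$ of $\Delta_r$ and $\Psi$ on all of the at most $2^{nk}$ sets of items.

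Maximize the explicit concave function $\hat\Psi$ over $0\le x_i\le1$, $\sum_ix_i\le k$, up to an additive $\varepsilon t/(4n)$. The resulting point has $\hat\Psi(x)\ge(\beta-2\varepsilon)\Delta_r^*$. Since $\prod_i(1-x_iz_i)\le\exp(-\sum_ix_iz_i)$, pipage rounding gives at most $k$ items with $\hat\Delta\ge\hat\Psi(x)$. The corresponding solution has gain at least $(\beta-3\varepsilon)\Delta_r^*$. Rescaling $\varepsilon$ completes the proof. ∎
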